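# The Information Loss Factor of a Noiseless Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liu and Tao attribute the generalization of deep networks to contraction layers, each of which multiplies mutual information by a factor $\eta<1$. This raises two questions: (1) what is $\eta$ for an actual nonlinear layer; and (2) does the loss compound with depth? With fixed weights, the worst-case factor of a noiseless layer is $1$. We determine it for Gaussian inputs in $\mathbb R^d$ when the weights are random and revealed to the observer. For a randomly rotated partition into convex cones, such as a layer of $m$ sign neurons, we prove
$$\rho\le\eta\le\rho+C\,d^{-1/4}\sqrt{\log(2md)},$$
where $\rho$ is the fraction of the input variance explained by the output and $C$ is an absolute constant. We deduce that, as $d\to\infty$, the factor of a square orthogonal layer tends to $2/\pi$ for the sign activation and to $1/2+1/\pi$ for ReLU. This answers the first question. The answer to the second is negative: appending $e^{o(d)}$ slightly wider random ReLU layers leaves the limit $1/2+1/\pi$ unchanged. Finally, we derive a generalization bound and a lower bound on the error of fitting any balanced labeling.

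## 1 Introduction

Consider a learning algorithm that receives an i.i.d. sample $S$ of size $n$ and returns a hypothesis $h$, with expected risk $R(h)$ and empirical risk $R_S(h)$. If the loss is $\sigma$-sub-Gaussian, then [2, 3]
$$\big|\mathbb E[R(h)-R_S(h)]\big|\le\sqrt{\frac{2\sigma^2}{n}I(S;h)}.$$
Zhang, Liu and Tao [1] proposed that a deep network improves on this bound because its layers are not invertible. They assign each such layer an information loss factor below one, multiply the factors, and average over the weights. They do not evaluate any of the factors.

Non-invertibility alone gives no uniform contraction, since a deterministic map keeps all information about any function of its own output. He and Goldfeld [4] note this degeneracy and obtain contraction from dropout, DropConnect or injected noise. For noiseless *linear* layers, averaging over the weights is enough: a random projection from $d$ to $m$ dimensions has factor $m/d$ [5, 6, 7]. To our knowledge, no better bound was available when an activation follows the projection. For a square layer, that bound is trivial.

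In this paper, we compute what the activation contributes. Let $X\sim\mathcal N(0,\mathrm{Id}_d)$, let $U$ be any variable jointly distributed with $X$, and let $W$ be a Haar orthogonal matrix independent of $(U,X)$. Theorem 3 states that
$$I\big(U;\mathrm{ReLU}(WX)\mid W\big)\le\Big(\frac12+\frac1\pi+o(1)\Big)I(U;X),$$
and that the constant is optimal. The $o(1)$ depends only on $d$. There is no additive error, so the bound is informative whether $U$ holds a tiny fraction of a bit about $X$ or many bits per coordinate.

The result follows from a general principle, Theorem 2. For randomly rotated partitions into convex cones, the worst case over all $U$ is determined by one number, the mean square error of reconstructing the input. We also find the limiting factor of a family of deep ReLU networks, and it does not depend on the depth.

Section 2 sets up the Markov model, and Section 3 defines the factor. Section 4 contains the main results. Section 5 treats depth, and Section 6 treats generalization and data fitting. Section 7 discusses the hypotheses and the method. The proofs are collected in Section 8, and Section 9 concludes.

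## 2 Random Layers and Their Markov Chains

Throughout, $X\sim\mathcal N(0,\mathrm{Id}_d)$. A random network has output $T=F(w,X)$, where $F$ is deterministic and the weights $w$ are random. A *side variable* is any $U$ such that $(U,X)$ is independent of $w$. Examples are a label, or a hypothesis computed from a sample containing $X$ before $w$ is drawn. Then
$$U\to X\to(w,T)$$
is a Markov chain, and $I(U;w,T)=I(U;T\mid w)\le I(U;X)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm. Logarithms are natural. The letter $C$ and the symbol $\lesssim$ refer to absolute constants.

An *orthogonal layer of width $m\le d$* applies an activation coordinatewise to $WX$, where $W$ consists of the first $m$ rows of a Haar orthogonal matrix. We also need a wider class of quantized layers.

**Definition 1 (Conic Layer).** A conic layer of size $m\ge1$ has output $T=\Phi(QX)$, where $Q$ is Haar orthogonal and:

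1. $\Phi$ takes at most $2^m$ values;
2. up to null sets, its level sets are open convex cones;
3. $\mathbb P(\Phi(X+\varepsilon N)\ne\Phi(X))\le m\varepsilon$ for all $\varepsilon>0$, where $N$ is an independent copy of $X$.

The map $\Phi$ may be random and independent of $Q$. The weights are $w=(\Phi,Q)$.

A hyperplane through the origin separates $X$ from $X+\varepsilon N$ with probability $\arctan(\varepsilon)/\pi$. Hence $\operatorname{sign}(WX)$ is a conic layer of size $m$ for every $m\times d$ matrix $W$ whose law is invariant under right multiplication by orthogonal matrices. This includes i.i.d. Gaussian weights with any $m$. The winning indices of a top-$k$ or max-pooling operation on $QX$ form a conic layer of size $d^2$.

## 3 Information Loss in Random Layers

**Definition 2 (Information Loss Factor).** For a random network, set
$$\eta=\sup_U\frac{I(U;T\mid w)}{I(U;X)},\qquad \rho=\frac1d\,\mathbb E\big|\mathbb E[X\mid T,w]\big|^2,$$
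where the supremum is over side variables with $0<I(U;X)<\infty$.

Thus $\eta$ is the input-dependent strong data processing constant [8, 9] of the channel $X\mapsto(w,T)$, and $1-\rho$ is the Bayes reconstruction error per coordinate. If $w$ is fixed and $T$ is not almost surely constant, an indicator $U=\mathbf 1\{T\in B\}$ gives $\eta=1$. Contraction arises because one $U$ has to serve for all draws of the weights.

The linear case is an entropic Brascamp–Lieb inequality.

**Theorem 1** ([5, 6]; see [7, eq. (8)]). *If $W$ consists of $m$ rows of a Haar orthogonal matrix, then every side variable satisfies $I(U;WX\mid W)\le\frac md I(U;X)$.*

Here the constant equals $\rho$. One direction of this equality is elementary and holds in general.

**Lemma 1 (proved in 8.2).** *Every random network satisfies $\eta\ge\rho$.*

## 4 Sharp Bound on the Information Loss Factor

Our main theorem gives the other direction.

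**Theorem 2 (proved in 8.3).** *Every conic layer of size $m$ on $\mathbb R^d$ satisfies*
$$\rho\le\eta\le\rho+C\,d^{-1/4}\sqrt{\log(2md)}.$$

The error vanishes whenever $\log m=o(\sqrt d)$. No independence among the neurons is required. A conic layer sees only $X/|X|$, so its factor is the same for every rotation-invariant input law without an atom at the origin.

The lower bound comes from a very noisy Gaussian observation of $X$. Theorem 2 therefore says that no feature of the input, however it is encoded, survives the layer appreciably better than such an observation.

A ReLU layer is not conic, but a symmetry reduces it to a projection and a sign layer.

**Theorem 3 (proved in 8.4).** *For an orthogonal layer of width $m\le d$,*
$$0\le\eta-c\,\frac md\le C\,d^{-1/4}\sqrt{\log(2d)},$$
*where $c=2/\pi$ for the sign activation and $c=1/2+1/\pi$ for ReLU.*

The constant $2/\pi$ is familiar as the low signal-to-noise efficiency of a symmetric one-bit quantizer on a Gaussian channel [10]. After a random rotation, it bounds the efficiency for every side variable. The ReLU constant is the average of $1$ and $2/\pi$, because half of the neurons report a value and the other half report only a sign.

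## 5 Information Loss and Depth

**Theorem 4 (proved in 8.5).** *Let $0<\varepsilon\le1$, and let $T_1$ be the output of an orthogonal ReLU layer of width $m\le d$. For $2\le k\le L$, let $T_k=\mathrm{ReLU}(W_kT_{k-1})$, where the $W_k$ are independent standard Gaussian matrices with $d_k\ge m+\varepsilon d$ rows. Then the factor of the network $X\mapsto T_L$ satisfies*
$$-5\sqrt L\,\exp\Big(-\frac{\varepsilon^2d}{32}\Big)\le\eta-\Big(\frac12+\frac1\pi\Big)\frac md\le C\,d^{-1/4}\sqrt{\log(2d)}.$$

For fixed $\varepsilon$ and $\log L=o(d)$, the whole network has asymptotically the factor of its first layer. We may take $d_2>d_3>\dots>d_L$, so that every layer after the second meets the rank condition by which [1] identifies contraction layers. That condition therefore does not force exponential decay in $L$.

The reason is that $T_1$ is sparse, so the later layers can be inverted on the activations that actually occur. This is the mechanism of almost lossless analog compression [11]. Matzberger and Prochno [12, Theorem D] prove a related worst-case statement: later layers of width of order $mL^3\log L$ do not increase the noiseless recovery error. The new part of Theorem 4 is the value of the factor.

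## 6 Generalization and Data Fitting

### 6.1 Generalization Error Bound

Let $S=(X_1,\dots,X_n)$ be i.i.d. standard Gaussian. Suppose the predictor draws fresh weights at each use, as dropout draws a fresh mask, so that $w$ is independent of $(S,h)$. Suppose also that the loss sees an example only through the network:
$$R(h)=\mathbb E_{w,X}\,\ell(h,w,F(w,X)),\qquad R_S(h)=\frac1n\sum_{i=1}^n\mathbb E_w\,\ell(h,w,F(w,X_i)).$$

**Corollary 1 (proved in 8.6).** *If $\ell(h,w,T)$ is $\sigma$-sub-Gaussian for every fixed $h$, then every learning algorithm satisfies*
$$\big|\mathbb E[R(h)-R_S(h)]\big|\le\sqrt\eta\,\sqrt{\frac{2\sigma^2}nI(S;h)}.$$

This has the form proposed in [1], and Theorems 2–4 supply the constant. A label passed directly to the loss is not contracted, and the corollary does not cover that case.

### 6.2 Lower Bound for Binary Classification

The same factor limits what can be fitted.

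**Corollary 2 (proved in 8.6).** *Let the side variable $U$ be a uniformly distributed binary label. If a classifier based on $(T,w)$ has error probability $p$, averaged over the weights, then the binary entropy of $p$ is at least $(1-\eta)\log2$.*

For large $d$, a square orthogonal ReLU layer thus forces an error of at least $2.7\%$, and a sign layer at least $6.9\%$. This holds for every balanced labeling chosen before the weights, even with unlimited data and computation.

## 7 Discussions

### 7.1 The Role of Convexity

Convexity cannot be removed from Theorem 2. Take a square orthogonal sign layer and report its output only up to a global sign. The cells are now symmetric, so $\rho=0$. Only one bit has been discarded, so inequality (1) below with $s=d^{-1/2}$ still gives $\eta\ge2/\pi-o(1)$.

Convexity makes the posterior of $X$ strongly log-concave. This bounds its covariance and supplies the concentration that the proof needs.

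### 7.2 The Relationship to Stochastic Localization

The proof observes $X$ in Gaussian noise of decreasing strength. This is Eldan's stochastic localization [13], in the Bayesian form of [14]. Lehec [6] used the corresponding drift to prove Brascamp–Lieb inequalities. Klartag and Ordentlich [15] and Li and Zadik [16] study the contraction of the Gaussian channel itself.

Here the Gaussian channel is auxiliary. We compare the rates at which it reveals $U$ with and without the output of the layer. The main difficulty is to keep every error proportional to $I(U;X)$, and this is where rotation invariance is used.

Barbier et al. [17] compute limiting mutual informations and Bayes errors for generalized linear models with i.i.d. weights. Their formulas concern specified channels, whereas $\eta$ is a supremum over all side variables. For Gaussian sign layers, Theorem 2 reduces that supremum to a Bayes error of the kind they study.

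## 8 Proofs

### 8.1 Standard Facts

Let $Y_s=sX+\sqrt s\,N$, where $N$ is standard Gaussian and independent of everything else.

**(F1)** [18, 19] If $(B,X)$ is independent of $N$ and $\mathrm{mmse}_B(s)=\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid B,Y_s)$, then
$$\frac{d}{ds}I(X;Y_s\mid B)=\tfrac12\mathrm{mmse}_B(s),\qquad \mathrm{mmse}_B'(s)=-\mathbb E\|\operatorname{Cov}(X\mid B,Y_s)\|^2.$$

**(F2)** [20, 21] A probability measure with a log-concave density relative to the standard Gaussian is a $1$-Lipschitz image of that Gaussian. Hence its covariance is at most $\mathrm{Id}$. Moreover, smooth functions satisfy $\operatorname{Var}\psi\le\mathbb E|\nabla\psi|^2$ and $\|\psi-\mathbb E\psi\|_p\le C_p\|\nabla\psi\|_p$ for $p\ge2$.

**(F3)** [22] Let $\mu\propto\exp(-\Psi)$ and $\mathcal L=\Delta-\nabla\Psi\cdot\nabla$. The integrated Bochner formula is
$$\int(\mathcal L\varphi)^2d\mu=\int\big(\|\nabla^2\varphi\|^2+\langle\nabla^2\Psi\,\nabla\varphi,\nabla\varphi\rangle\big)d\mu.$$
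We use it only when $\varphi$ and $\Psi-|x|^2/2$ are smooth and bounded, with bounded derivatives.

**(F4)** [3] If $\psi$ is $\sigma$-sub-Gaussian under $P_0$, then $|\mathbb E_P\psi-\mathbb E_{P_0}\psi|^2\le2\sigma^2D_{\mathrm{KL}}(P\|P_0)$.

### 8.2 Proof of Lemma 1

Take $U=Y_s$, so that $I(U;X)=\frac d2\log(1+s)$. By (F1), $I(X;Y_s\mid T,w)\le\frac d2(1-\rho)s$. Therefore
$$I(Y_s;T\mid w)\ge\frac d2\big[\log(1+s)-(1-\rho)s\big].\tag{1}$$
Divide by $I(U;X)$ and let $s\to0$. ∎

### 8.3 Proof of Theorem 2

**Reductions.** Only the upper bound remains. By conditioning on $\Phi$ and averaging, we may take $\Phi$ deterministic. Since $\eta\le1$, we may assume that $d$ exceeds a large absolute constant. Put
$$V=(Q,T),\qquad \mathcal I=I(U;X),\qquad\delta=d^{-1/4}.$$

We may take $U$ finite-valued, because $I(U;V)$ is a supremum over finite quantizations of $U$, and quantizing does not increase $\mathcal I$. Averaging $\mathbb P(U=u\mid X)$ over the radius $|X|$ preserves $I(U;V)$ and does not increase $\mathcal I$. Mixing this kernel with a vanishing amount of the uniform law changes both informations by a vanishing amount. So we may assume that
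$$f_u(x)=\frac{\mathbb P(U=u\mid X=x)}{\mathbb P(U=u)}$$
depends only on $x/|x|$ and is bounded away from $0$ and $\infty$.

**Notation.** For $s>0$, write
$$Y=Y_s,\qquad \xi=\frac{Y}{\sqrt{s(1+s)}},\qquad Z=\sqrt{1+s}\,X-\sqrt s\,\xi.$$
The vectors $\xi$ and $Z$ are independent standard Gaussians. Define
$$a=\mathbb E[Z\mid U,Y],\qquad\Gamma=\operatorname{Cov}(Z\mid U,Y),$$
$$M=\mathbb E[Z\mid V,Y],\qquad\Sigma=\operatorname{Cov}(Z\mid V,Y),\qquad D=Z-M.$$
Given $(V,Y)$, the vector $\sqrt{1+s}\,X$ has the law $\mathcal N(\sqrt s\,\xi,\mathrm{Id})$ restricted to a convex cone. Thus (F2) applies conditionally, and $0\preceq\Sigma\preceq\mathrm{Id}$.

We track four functions of $s$:
$$e=\mathbb E|a|^2,\quad \tilde e=\mathbb E\big|\mathbb E[D\mid U,V,Y]\big|^2,\quad g=\mathbb E\|\Gamma-\mathrm{Id}\|^2,\quad\kappa=\tfrac1d\mathbb E\operatorname{tr}\Sigma^2.$$
By (F1), the derivatives of $I(U;Y_s)$ and $I(U;Y_s\mid V)$ are $e/(2(1+s))$ and $\tilde e/(2(1+s))$. The chain rule then gives, for every $s_*>0$,
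$$I(U;V)=\frac12\int_0^{s_*}\frac{e-\tilde e}{1+s}\,ds+I(U;V\mid Y_{s_*}).\tag{2}$$
We will show that $\tilde e\ge\kappa e$ up to small errors. The next lemma explains why this produces the constant $\rho$.

**Lemma 2.** *We have*
$$\int_0^\infty\frac{e+g}{1+s}\,ds\le4\mathcal I,\qquad\int_0^\infty\frac{(1-\kappa)e}{1+s}\,ds\le2\rho\,\mathcal I.$$

*Proof.* Since $I(U;Y_s)\le\mathcal I$, we have $\int_0^\infty e/(1+s)\,ds\le2\mathcal I$. In particular $\liminf_{s\to\infty}e=0$.

Since $\mathbb E\operatorname{tr}\Gamma=d-e$, applying (F1) to $\mathrm{mmse}_U=(d-e)/(1+s)$ gives
$$\big((1+s)e\big)'=\mathbb E\|\Gamma\|^2-d+2e=g.$$
Thus $(1+s)e$ is nondecreasing, and $g/(1+s)=e'+e/(1+s)$. Integrating proves the first claim.

Next let $v=\frac1d\mathbb E\operatorname{tr}\Sigma$, so that $v(0)=1-\rho$. By (F1), $(v/(1+s))'=-\kappa/(1+s)^2$. Hence $(1+s)v'=v-\kappa$, which is nonnegative because $\Sigma^2\preceq\Sigma$. For every $t\ge0$ it follows that
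$$\int_t^\infty\frac{1-\kappa}{(1+s)^2}\,ds=\frac{1-v(t)}{1+t}\le\rho\int_t^\infty\frac{ds}{(1+s)^2}.$$
The nonnegative nondecreasing function $(1+s)e$ is a nonnegative mixture of indicators of half-lines $[t,\infty)$. Integrating the last display against this mixture proves the second claim. ∎

**Decoupling.** Call a function of $(X,Y,Q)$ *invariant* if it is unchanged by $(X,Y,Q)\mapsto(OX,OY,QO^\top)$ for every orthogonal $O$. These maps preserve the joint law, so invariant functions are independent of $X/|X|$.

Let $\mathbb E_0$ denote expectation when $U$ is made independent of $(X,Y,Q)$. The true law has density $f=f_U(X)$ relative to this one. Put $\bar f=\mathbb E_0[f\mid U,Y]$. Relative entropy dominates squared Hellinger distance, so $\mathbb E_0(\sqrt f-1)^2\le\mathcal I$. By independence,
$$\mathbb E_0\big[(\sqrt f-1)^2K\big]\le\mathcal I\,\mathbb EK\quad\text{for every invariant }K\ge0.\tag{3}$$

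Let $\zeta$ be the projection of $Z$ onto $\xi^\perp$. Let $b$ be the projection of $a$ onto $\xi^\perp$ if $|a|\le2\sqrt d$, and let $b=0$ otherwise.

**Lemma 3.** *Let $K\ge0$ and $G\in\mathbb R^d$ be functions of $(X,Y)$, with $K$ and $|G|$ invariant and $\mathbb E[G\mid Y]=0$. Then*
$$\mathbb E\big|\mathbb E[G\mid U,Y]\big|^2\le16\,\mathcal I\,\mathbb E|G|^2,\qquad\mathbb E[|b|^2K]\le64\,d\,\mathcal I\,\mathbb EK.$$

*Proof.* Put $\Lambda=(\sqrt f-\sqrt{\bar f})^2$ and $\bar K=\mathbb E[K\mid Y]$, which is invariant. The map $x\mapsto(\sqrt x-1)^2$ is convex, so Jensen's inequality and (3) give
$$\mathbb E_0[\Lambda K]\le2\,\mathbb E_0\big[(\sqrt f-1)^2(K+\bar K)\big]\le4\,\mathcal I\,\mathbb EK.\tag{4}$$
We have $\bar f\,\mathbb E[G\mid U,Y]=\mathbb E_0[(f-\bar f)G\mid U,Y]$ and $\mathbb E_0[(\sqrt f+\sqrt{\bar f})^2\mid U,Y]\le4\bar f$. By Cauchy–Schwarz,
$$\bar f\,\big|\mathbb E[G\mid U,Y]\big|^2\le4\,\mathbb E_0\big[\Lambda|G|^2\mid U,Y\big].\tag{5}$$
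The first claim follows from (4) and (5).

For the second, use $f\le2\bar f+2\Lambda$, the bound $|b|^2\le\min(|a|^2,4d)$, and (5) with $G=Z$. This gives
$$\mathbb E[|b|^2K]\le8\,\mathbb E_0[\Lambda|Z|^2\bar K]+8d\,\mathbb E_0[\Lambda K].$$
Now apply (4) and the independence of $Z$ and $Y$. ∎

**Lemma 4.** *For $s_*=(md)^4$, we have $I(U;V\mid Y_{s_*})\lesssim\mathcal I/d$.*

*Proof.* Take $s=s_*$ and set
$$\pi_t=\mathbb P(T=t\mid Y,Q),\qquad r_t=\mathbb E_0[f\mid U,Y,Q,T=t],\qquad c_t=1+\log(1/\pi_t).$$
Then $\bar f=\sum_t\pi_tr_t$, so $r_t/\bar f\le1/\pi_t$. For $A\ge1$ and $0\le x\le A$, we have $x\log x-x+1\lesssim(1+\log A)(\sqrt x-1)^2$. Therefore
$$I(U;V\mid Y)=\mathbb E_0\sum_t\pi_t\Big(r_t\log\frac{r_t}{\bar f}-r_t+\bar f\Big)\lesssim\mathbb E_0\sum_t\pi_tc_t\big(\sqrt{r_t}-\sqrt{\bar f}\big)^2.$$
By convexity,
$$\big(\sqrt{r_t}-\sqrt{\bar f}\big)^2\le\sum_{t'\ne t}\pi_{t'}(\sqrt{r_t}-\sqrt{r_{t'}})^2\le2\sum_{t'\ne t}\pi_{t'}\big[(\sqrt{r_t}-1)^2+(\sqrt{r_{t'}}-1)^2\big].$$
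Put $K_t=\sum_{t'\ne t}\pi_{t'}(c_t+c_{t'})$. The variable $K_T$ is invariant and is a function of $(Y,V)$. By Jensen's inequality and (3),
$$I(U;V\mid Y)\lesssim\mathbb E_0\big[(\sqrt{r_T}-1)^2K_T\big]\le\mathcal I\,\mathbb EK_T.$$
Moreover, $\mathbb EK_T=2\,\mathbb E\sum_t\pi_t(1-\pi_t)c_t\le4H(T\mid Y,Q)$.

By Definition 1, the guess $\Phi(QY)$ for $T$ fails with probability $p\le m/\sqrt{s_*}=1/(md^2)$. Fano's inequality gives $H(T\mid Y,Q)\le2\sqrt p+pm\lesssim1/d$. ∎

The next lemma shows that little is lost in passing from $a$ to $b$.

**Lemma 5.** *We have $e-\mathbb E|b|^2\lesssim(e+g+\mathcal I)/d$.*

*Proof.* Pointwise,
$$|a|^2-|b|^2\le\frac2d\langle a,\xi\rangle^2+|a|^2\mathbf 1\{|\xi|^2<d/2\}+|a|^2\mathbf 1\{|a|>2\sqrt d\}.\tag{6}$$
The second term equals $|\mathbb E[G\mid U,Y]|^2$ for $G=Z\mathbf 1\{|\xi|^2<d/2\}$. The third is at most $C|\mathbb E[G\mid U,Y]|^2$ for $G=Z\mathbf 1\{|Z|^2>2d\}$, because $|Z-G|\le\sqrt{2d}$. By Lemma 3 and Gaussian tail bounds, both have expectation $\lesssim\mathcal I/d$.

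For the first term, fix $U=u$, regard $\bar f$ as a function of $\xi$, and put $\varphi=\log\bar f$. Differentiating the Gaussian kernel gives
$$\nabla\varphi=\sqrt s\,a,\qquad\nabla^2\varphi=s(\Gamma-\mathrm{Id}).$$
The function $H(y,\sigma)=\mathbb Ef_u(y+\sigma N)$ is homogeneous of degree zero in $(y,\sigma)$ and satisfies $\partial_\sigma H=\sigma\Delta H$. Euler's identity gives $y\cdot\nabla H+\sigma^2\Delta H=0$. Since $\bar f(\xi)=H(\sqrt s\,\xi,1)$, this reads $\Delta\bar f=-s\,\xi\cdot\nabla\bar f$.

Given $U=u$, the vector $\xi$ has density proportional to $\exp(-\Psi)$, where $\Psi=|\xi|^2/2-\varphi$. We have $\nabla^2\Psi\preceq(1+s)\mathrm{Id}$ and
$$\mathcal L\varphi=\frac{\Delta\bar f-\xi\cdot\nabla\bar f}{\bar f}=-(1+s)\sqrt s\,\langle a,\xi\rangle.$$
Apply (F3) and average over $u$ to get $s(1+s)^2\,\mathbb E\langle a,\xi\rangle^2\le s^2g+s(1+s)e$. Hence $\mathbb E\langle a,\xi\rangle^2\le e+g$, which completes the bound on (6). ∎

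**Averaging over the rotation.** Write $\mathbb E_Q$ for expectation over $Q$ with $(U,X,Y)$ fixed. Define five invariant functions of $(X,Y)$:
$$\alpha=\frac{\mathbb E_Q\langle\Sigma D,\zeta\rangle}d,\qquad\beta=\frac{\mathbb E_Q\langle\Sigma D,M\rangle}d,\qquad\chi=\frac{\mathbb E_Q|\Sigma(\zeta-M)|^2}d,$$
$$\lambda=\frac{\mathbb E_Q\operatorname{tr}\Sigma^2}{d-2},\qquad\nu=\frac{|\zeta|^2}d.$$

**Lemma 6.** *The variable $\Xi=\max\{|\alpha-\kappa|,|\beta|,\chi-\kappa,|\lambda-\kappa|,|\nu-1|\}$ satisfies $\|\Xi\|_{80}\lesssim d^{-1/2}$, uniformly in $s$. Consequently, the invariant event $\mathcal G=\{\Xi\le\delta\}$ has $\mathbb P(\mathcal G^c)\lesssim d^{-20}$.*

*Proof.* Let $p=80$. The $L^{2p}$ norms of $Z$, $M$ and $D$ are $\lesssim\sqrt d$, and that of $\theta=Z-\zeta$ is $\lesssim1$. The bound on $\nu$ is standard, since $|\zeta|^2$ is chi-squared with $d-1$ degrees of freedom.

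Put $\psi=\langle\Sigma D,D\rangle$. Applying (F2) conditionally on $(V,Y)$ gives
$$\|\psi-\operatorname{tr}\Sigma^2\|_p+\|\langle\Sigma D,M\rangle\|_p\lesssim\sqrt d.$$
We also have
$$\langle\Sigma D,\zeta\rangle=\psi+\langle\Sigma D,M\rangle-\langle\Sigma D,\theta\rangle,\qquad|\Sigma(\zeta-M)|^2\le\psi+2|D||\theta|+|\theta|^2.$$
Since $\mathbb E_Q$ contracts $L^p$, it remains to prove
$$\|\mathbb E_Q\operatorname{tr}\Sigma^2-\kappa d\|_p\lesssim\sqrt d.\tag{7}$$

Fix the cone determined by $V$ and write $\operatorname{tr}\Sigma^2=J(z)$, where $z=\sqrt s\,\xi$. In this paragraph and the next, moments refer to $x=z+Z$ under $\mathcal N(z,\mathrm{Id})$ restricted to the cone. Differentiation gives $\nabla J=2\operatorname{Cov}(\psi,x)$. By (F2), $\operatorname{Var}\psi\le4d$, so $|\nabla J|\le4\sqrt d$.

The radial derivative admits a better bound. The cone is invariant under dilations, so differentiating a dilation inside the integral gives
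$$\mathbb E\big[x\cdot\nabla\phi+(d-\langle Z,x\rangle)\phi\big]=0$$
for every polynomial $\phi$ in $x$. Taking $\phi=1$ and $\phi=\psi$ shows that $\operatorname{Cov}(\psi,\langle Z,x\rangle)=\mathbb E[x\cdot\nabla\psi]=2\operatorname{tr}\Sigma^2$. Since $\langle Z,x\rangle=\langle Z,z\rangle+|Z|^2$, (F2) yields
$$|z\cdot\nabla J|=\big|4\operatorname{tr}\Sigma^2-2\operatorname{Cov}(\psi,|Z|^2)\big|\le4d+8\sqrt d\,(\mathbb E|Z|^2)^{1/2}.$$

Removing the conditioning, we get $\|z\cdot\nabla J\|_{2p}\lesssim d$. Now write $X=r\Theta$ with $r=|X|$. Conditioning on $(\Theta,Q)$ fixes the cone, and
$$z=\frac{s\,r\Theta+\sqrt s\,N}{\sqrt{1+s}}.$$
Therefore
$$|\nabla_NJ|\le4\sqrt d,\qquad|\partial_rJ|\le\frac{|z\cdot\nabla J|+4\sqrt d\,|N|}{r}.$$
Both have $L^p$ norm $\lesssim\sqrt d$, because $\|1/r\|_{2p}\lesssim d^{-1/2}$ for large $d$. The law of $(r,N)$ satisfies the hypothesis of (F2), so $\|J-\mathbb E[J\mid\Theta,Q]\|_p\lesssim\sqrt d$.

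Finally, $\mathbb E[J\mid\Theta,Q]$ depends only on $Q\Theta$, which is independent of $(X,Y)$. Its $\mathbb E_Q$-average is therefore $\kappa d$. This proves (7). ∎

**Lemma 7.** *For every $s>0$,*
$$\kappa e-\tilde e\lesssim\mathcal R,\qquad\text{where }\ \mathcal R=\delta\big(e+g+\sqrt{e\,\mathcal I}\big)+\mathcal I/d.$$

*Proof.* Put $\bar q=|b|^2/d$ and $\omega=\Sigma(b-\bar qM)$. This vector is a function of $(U,V,Y)$, so
$$\tilde e\ge2\,\mathbb E\langle\omega,D\rangle-\mathbb E|\omega|^2.\tag{8}$$

We use symmetry under the orthogonal maps that fix $X$ and $Y$. It implies that $\mathbb E_Q[\Sigma D]$, $\mathbb E_Q[\Sigma^2\zeta]$ and $\mathbb E_Q[\Sigma^2M]$ lie in the plane spanned by $\xi$ and $\zeta$. It also implies that $\mathbb E_Q\Sigma^2$ acts as a scalar on the orthogonal complement of this plane. That scalar is at most $\lambda$.

*The linear term.* Since $b\perp\xi$,
$$\mathbb E_Q\langle\omega,D\rangle=\frac\alpha\nu\langle b,\zeta\rangle-\beta|b|^2.$$
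Also $\mathbb E\langle b,\zeta\rangle=\mathbb E\langle b,Z\rangle=\mathbb E\langle b,a\rangle=\mathbb E|b|^2$. Hence
$$\mathbb E\langle\omega,D\rangle=\kappa\,\mathbb E|b|^2+\mathbb E\langle b,G_1+G_2\rangle-\mathbb E[\beta|b|^2],$$
where $G_1=(\alpha/\nu-\kappa)\zeta\,\mathbf 1_{\mathcal G}$ and $G_2=(\alpha/\nu-\kappa)\zeta\,\mathbf 1_{\mathcal G^c}$.

Given $Y$, both $G_1$ and $G_2$ are symmetric, as one sees by negating $\xi^\perp$. For every unit vector $y$ we have $|\langle y,G_1\rangle|\le4\delta|\langle y,\zeta\rangle|$. Thus $\langle y,G_1\rangle$ is $4\delta$-sub-Gaussian given $Y$. Apply (F4) for each value of $(U,Y)$, optimize over $y$, and average:
$$\mathbb E\big|\mathbb E[G_1\mid U,Y]\big|^2\le32\,\delta^2I(U;X\mid Y)\le32\,\delta^2\mathcal I.$$

Next, $|G_2|\le(\mathbb E_Q|D|+|Z|)\mathbf 1_{\mathcal G^c}$, so $\mathbb E|G_2|^2\lesssim d^{-9}$. Lemma 3 gives $\mathbb E|\mathbb E[G_2\mid U,Y]|^2\lesssim d^{-9}\mathcal I$. As $b$ is a function of $(U,Y)$, Cauchy–Schwarz yields $|\mathbb E\langle b,G_1+G_2\rangle|\lesssim\delta\sqrt{e\,\mathcal I}$.

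Lemma 3 with $K=|\beta|\mathbf 1_{\mathcal G^c}$ gives $|\mathbb E[\beta|b|^2]|\lesssim\delta e+\mathcal I/d$. Altogether,
$$\mathbb E\langle\omega,D\rangle\ge\kappa\,\mathbb E|b|^2-C\mathcal R.\tag{9}$$

*The quadratic term.* We have $|\omega|\le|b|(1+2|M|/\sqrt d)$. Lemma 3 with $K=\mathbf 1_{\mathcal G^c}\mathbb E_Q(1+2|M|/\sqrt d)^2$ gives $\mathbb E[|\omega|^2\mathbf 1_{\mathcal G^c}]\lesssim\mathcal I/d$.

On $\mathcal G$, write $b=q\zeta+b'$ with $b'$ orthogonal to $\xi$ and $\zeta$. Put $\epsilon=|q-\bar q||\zeta|$ and $k=\kappa+4\delta$. Then $\lambda\le k$ and $\chi d\le k|\zeta|^2$. The cross terms with $b'$ vanish by the symmetry above, so Minkowski's inequality gives
$$\begin{aligned}\mathbb E_Q|\omega|^2&=\mathbb E_Q|\Sigma b'|^2+\mathbb E_Q\big|(q-\bar q)\Sigma\zeta+\bar q\,\Sigma(\zeta-M)\big|^2\\&\le k|b'|^2+\big(\epsilon+\sqrt k\,\bar q|\zeta|\big)^2\\&\le k|b|^2+C(|b|\epsilon+\epsilon^2).\end{aligned}$$
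The last step uses $\bar q|\zeta|\le|q||\zeta|+\epsilon$ and $|b|^2=|b'|^2+q^2|\zeta|^2$.

Since $q=\langle b,Z\rangle/(\nu d)$ and $\langle b,a\rangle=|b|^2$, on $\mathcal G$ we have
$$\epsilon=\frac{\big|\langle b,Z-a\rangle+(1-\nu)|b|^2\big|}{\sqrt{\nu d}}\lesssim\frac{|\langle b,Z-a\rangle|}{\sqrt d}+\delta|b|.$$
Using $|b|\le2\sqrt d$ once more,
$$\frac1d\mathbb E\langle b,Z-a\rangle^2=\frac1d\mathbb E\langle b,\Gamma b\rangle\le\frac ed+\frac2{\sqrt d}\mathbb E\big[|b|\,\|\Gamma-\mathrm{Id}\|\big]\lesssim\delta^2(e+g).$$
Thus $\mathbb E[\epsilon^2\mathbf 1_{\mathcal G}]\lesssim\delta^2(e+g)$, and Cauchy–Schwarz gives
$$\mathbb E|\omega|^2\le\kappa\,\mathbb E|b|^2+C\mathcal R.\tag{10}$$
Substitute (9) and (10) into (8) and apply Lemma 5. ∎

**Completion of the proof.** Take $s_*=(md)^4$ and $\tau=\log(1+s_*)$. By Lemma 2 and Cauchy–Schwarz,
$$\int_0^{s_*}\frac{\mathcal R}{1+s}\,ds\lesssim\big(\delta+\delta\sqrt\tau+\tau/d\big)\mathcal I.$$
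Inserting Lemmas 2, 4 and 7 into (2) now gives
$$I(U;V)\le\Big[\rho+C\big(\delta\sqrt\tau+\tau/d\big)\Big]\mathcal I.$$
If $\delta\sqrt\tau\ge1$, the theorem is trivial. Otherwise $\tau/d=\delta^4\tau\le\delta\sqrt\tau$. Since $\tau\lesssim\log(2md)$, the theorem follows. ∎

### 8.4 Proof of Theorem 3

Given $W$, the coordinates of $WX$ are independent standard Gaussians. A coordinate whose sign alone is known has conditional mean $\pm\sqrt{2/\pi}$. Hence $\rho=\frac2\pi\frac md$ for the sign layer, and $\rho=(\frac12+\frac1\pi)\frac md$ for ReLU. Lemma 1 gives both lower bounds, and Theorem 2 gives the upper bound for the sign layer.

For ReLU, write $W=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_m)W'$, where $W'$ has the same law as $W$ and the $\varepsilon_i$ are independent uniform signs. Let $A$ be the set of active neurons. Given $(U,X,W')$, the set $A$ is uniform among the subsets of $\{1,\dots,m\}$. It is therefore independent of $(U,X,W')$. The pair $(W,T)$ is a function of
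$$\big(A,\ W',\ W'_AX,\ \operatorname{sign}(W'_{A^c}X)\big).$$

Fix $A$ with $|A|=j$, and put $\mathcal I=I(U;X)$. By Theorem 1, the information $\mathcal I_j=I(U;W'_AX\mid W'_A)$ is at most $\frac jd\mathcal I$.

Now condition on $(W'_A,W'_AX)$. The component of $X$ in $\ker W'_A$ is standard Gaussian of dimension $d-j$. The remaining rows form a Haar frame in that kernel, independent of $(U,X)$. Their signs thus form an orthogonal sign layer of width $m-j$. Let $\eta_j\le1$ be its factor, with $\eta_m=0$.

By the chain rule, the total information given this $A$ is at most
$$\begin{aligned}\mathcal I_j+\eta_j(\mathcal I-\mathcal I_j)&\le\Big[\frac jd+\eta_j\frac{d-j}d\Big]\mathcal I\\&\le\Big[\frac jd+\frac2\pi\,\frac{m-j}d+C\frac{(d-j)^{3/4}}d\sqrt{\log(2d)}\Big]\mathcal I.\end{aligned}$$
Average over $A$ and use $\mathbb E|A|=m/2$. ∎

### 8.5 Proof of Theorem 4

The upper bound follows from Theorem 3 and data processing. For the lower bound, we recover $T_1$ from $(T_L,w)$ with high probability.

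Let $n_k$ be the number of nonzero coordinates of $T_k$, and put $n_*=m/2+\varepsilon d/4$. Then $n_1\sim\mathrm{Bin}(m,\frac12)$. Given a nonzero $T_{k-1}$, we have $n_k\sim\mathrm{Bin}(d_k,\frac12)$. Let $\mathcal E$ be the event that $n_1\le n_*$ and that $n_k>n_*$ whenever $k\ge2$ and $T_{k-1}\ne0$. By Hoeffding's inequality,
$$p:=\mathbb P(\mathcal E^c)\le L\exp(-\varepsilon^2d/16).$$

Let $\mathcal V_1$ be the family of coordinate subspaces of $\mathbb R^m$ of dimension at most $n_*$. Let $\mathcal V_k$ consist of the spaces $\Pi W_kE$, where $E\in\mathcal V_{k-1}$ and $\Pi$ is a coordinate projection. These families are finite and are determined by the weights. On $\mathcal E$, each $T_k$ lies in a member of $\mathcal V_k$.

The Gaussian matrix $W_k$ is independent of $(T_{k-1},\mathcal V_{k-1})$. So, almost surely, $\Pi W_k$ is injective on $E+\mathbb RT_{k-1}$ for every $E\in\mathcal V_{k-1}$ and every $\Pi$ of rank greater than $n_*$.

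On $\mathcal E$, we have $T_L=0$ exactly when $T_1=0$. Otherwise, let $\Pi$ project onto the support of $T_k$. Then $T_{k-1}$ is the unique solution of $\Pi W_kt=T_k$ in the union of the members of $\mathcal V_{k-1}$. Decoding backwards recovers $T_1$ on $\mathcal E$.

Let $\rho_1$ and $\rho_L$ be the explained variances of $T_1$ and $T_L$. Put $\hat X=\mathbb E[X\mid T_1,w]$, and let $\hat X'$ be a conditionally independent copy given $(T_L,w)$. Then $\mathbb P(\hat X\ne\hat X')\le2p$, so
$$\rho_1-\rho_L=\frac1{2d}\mathbb E|\hat X-\hat X'|^2\le\frac2d\sqrt{2p\,\mathbb E|X|^4}\le5\sqrt p.$$
Lemma 1 and the value of $\rho_1$ from Section 8.4 complete the proof. ∎

### 8.6 Proofs of Corollaries 1 and 2

For Corollary 1, we use the individual-sample argument of [23]. Put $T^{(i)}=F(w,X_i)$. By (F4) conditionally on $h$, Jensen's inequality and the definition of $\eta$,
$$\big|\mathbb E[R(h)-\ell(h,w,T^{(i)})]\big|^2\le2\sigma^2I(h;T^{(i)}\mid w)\le2\sigma^2\eta\,I(h;X_i).$$
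Independence of the examples gives $\sum_iI(h;X_i)\le I(S;h)$. Averaging over $i$ proves the claim.

For Corollary 2, we have $H(U\mid T,w)\ge\log2-\eta\,I(U;X)\ge(1-\eta)\log2$. Now apply Fano's inequality. ∎

## 9 Conclusions

For Gaussian inputs and revealed random weights, the information loss factor of a conic layer is asymptotically the fraction of variance that the layer explains. This gives $2/\pi$ for a square orthogonal sign layer and $1/2+1/\pi$ for ReLU. The latter value persists through subexponentially many slightly wider layers.

Several questions remain. (1) We do not expect the error in Theorem 2 to be optimal. For a sign layer, $\eta$ may equal $\mathbb E|\mathbb E[X/|X|\mid T,w]|^2$ in every dimension. (2) Our reduction for ReLU uses orthogonal rows. Gaussian first layers, biases and the values returned by max-pooling are not covered. (3) Theorem 4 does not determine the factor when all widths are equal. (4) Trained weights depend on the sample, and it is open how much of this dependence the contraction can tolerate.
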